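# Sharp Conditioning Bounds for Contact-Implicit Trajectory Optimization with Smoothed Friction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contact-Implicit Trajectory Optimization (CITO) is often solved after smoothing the friction law at a scale $\mu$. Pan, Wang and Zhu derive the linear independence constraint qualification (LICQ) for the smoothed problem, but their modulus degenerates with $\mu$, and their final certificate may lose its objective multiplier. We determine the worst-case conditioning for every uniform mesh and smoothing scale. With $N$ steps over a horizon $H$, the inverse constraint Jacobian grows like $\mu^{-(N-1)/2}$ on a fixed mesh and like $\exp\Theta(H\mu^{-1/3})$ on fine meshes. No other smoothing improves either rate. The growth disappears when the contact Jacobians satisfy a constant-rank condition, however redundant the contacts are. Maximal coordinates supply this condition, under mild provisos, when each moving body is in at most one active hull pair. With two pairs, we construct a strict local minimizer whose objective multiplier must vanish.

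## 1 Introduction

Gradient-based planners for legged locomotion and manipulation must differentiate through dry friction. Most replace it by a smooth law and treat the smoothing scale as an accuracy parameter. The size of the resulting adjoint variables then controls the merit penalty and the meaning of the returned stationarity certificate.

Pan, Wang and Zhu (2024), cited below as PWZ, prove global convergence of a sequential quadratic programming method for constraint-rich dynamic systems (CRDS). They obtain LICQ from a small timestep. Their bound on the inverse Jacobian diverges as the friction smoothing vanishes, so they settle for a Fritz–John certificate whose objective multiplier $\mu_0$ may be zero. They suggest that Moreau–Yosida regularization might restore a uniform bound. We ask how the true conditioning depends on the mesh and the smoothing jointly, and whether its degeneration is caused by the smoothing or by the mechanism.

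**Main Result:** The cause is the mechanism. At timestep $\delta$, the worst-case amplification per step is the root $\rho>1$ of
$$(\rho-1)^3=\frac{\beta^2\delta^3}{4\mu}\,\rho ,$$
where $\beta$ measures how fast the slip velocities change with the configuration. Table 1 lists the consequences.

| Inverse LICQ modulus | Fixed mesh, $\mu\to0$ | Uniformly over meshes |
|---|---|---|
| Neumann-series bound of PWZ | $O(\mu^{-(N-1)})$ | no bound |
| Worst case, pseudo-Huber smoothing | $\Theta(\mu^{-(N-1)/2})$ | $\exp\Theta(H\mu^{-1/3})$ |
| Worst case, any smoothing | $\Omega(\mu^{-(N-1)/2})$ | $\exp\Omega(H\mu^{-1/3})$ |
| Constant rank, pseudo-Huber smoothing | $O(1)$ | $O(1)$ if there are no auxiliary velocities |

*Table 1. Dependence of the conditioning on the smoothing scale.*

Our contributions are:

(a) a bound on the conditioning that is attained up to a constant factor, and a lower bound with the same rates for every smoothing;

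(b) a smoothing-independent bound under constant rank, with a partial converse for circular friction cones;

(c) an abnormal minimizer in the separating-plane contact model, which rules out the proposed Moreau–Yosida remedy in general.

The analysis has three ingredients. An **Offset Inequality** shows that friction adds energy to a perturbation at rate at most $\beta^2/(4\mu)$ times its squared displacement. A **Steering Argument** uses the controls to keep any smoothing in its unstable region. **Kernel Transport** removes the energy input by a change of perturbation variables when ranks are constant.

## 2 Related Work

### 2.1 Dynamic Systems and Contact Models

Smoothed friction with lagged loads is used by Li et al. (2020), and the separating-plane model is due to Ye et al. (2026). Champneys and Várkonyi (2016) survey indeterminacy in frictional contact. Szalai and Jeffrey (2014) found non-unique forward motion for a wheel on a turntable. Our extremal example, a caster, is a related mechanism. We use it to measure how such indeterminacy affects smoothed, discretized problems.

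### 2.2 Sensitivity and Constraint Qualifications

Stewart and Anitescu (2010) control the adjoints of smoothed discontinuous dynamics under a one-sided Lipschitz condition. That condition fails for configuration-dependent friction (Proposition 5). Suh et al. (2022) document large simulator gradients caused by stiffness.

For one parametric program, Robinson (1982) showed that redundant constraints can destroy Lipschitz dependence. Ralph and Dempe (1995) recover it under the constant-rank condition of Janin (1984), and Chatzilygeroudis (2026) differentiates redundant bilateral contacts under constant rank. We borrow that hypothesis. What is new is its sufficiency for circular cones through stick–slip transitions, uniformly in the smoothing and the mesh. Our transport formula for nested projectors is Kato's (1966, §II.4). Fractional sensitivity exponents like those in Section 6 are familiar in conic optimization (Bonnans and Shapiro 2000).

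## 3 Problem Definition

We study the penalized CRDS of PWZ at a fixed barrier width, in coordinates where the mass matrix is $I$. The damping is a finite sum,
$$\mathfrak D(x,v)=\min_\varpi\ \sum_m\alpha_m(x)\,|C_m(x)\mathbf v|+\epsilon_d|\varpi|^2,\qquad \mathbf v=(v,\varpi).\tag{1}$$
Here $\epsilon_d>0$, and the auxiliary plane velocities $\varpi$ may be absent. The loads $\alpha_m\ge0$ are $C^1$. Each slip map $C_m$ is locally bounded and is $C^1$ where $\alpha_m>0$, with $\alpha_m\|DC_m\|^2$ locally bounded.

The pseudo-Huber damping $\mathfrak D_\mu$, for $0<\mu\le1$, replaces each norm in the sum by $\psi_\mu(g)=\sqrt{|g|^2+\mu^2}-\mu$. Its velocity gradient is $C^1$, and unloaded terms contribute nothing to the derivative of that gradient.

Take timesteps $\delta_1,\dots,\delta_N$ with sum $H$, fixed startup data $\theta_0,v_0$, and $v_i=(\theta_i-\theta_{i-1})/\delta_i$. The physics residual is
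$$r_i=\frac{v_i-v_{i-1}}{\delta_i}+\nabla_\theta E_i(\theta_i,u_i)+\nabla_v\mathfrak D_\mu(\theta_{i-1},v_i),\tag{2}$$
where $E_i$ collects potentials, barriers and control work. CITO minimizes an objective $O$ subject to $r=0$ and convex control constraints. We write $J=\partial r/\partial(\theta_1,\dots,\theta_N)$, and $\mathbf v_i$ for $v_i$ together with its minimizing $\varpi$.

**Assumption 1.** The configurations $\theta_i$ lie in a compact set $\mathcal K$, and
$$|v_i|\le L_v,\qquad \|\nabla^2_\theta E_i\|\le L_E,\qquad \delta_i\le1,\qquad \delta_i^2L_E\le\tfrac12 .$$

Below, $L$ and $c$ are large and small positive constants. They may depend on $H$, the friction data and these bounds, but not on $\mu$. They do not depend on the mesh unless it is declared fixed.

**Definition 1.** The *gain* of a trajectory is $\mathcal A=\max_{i,j}\|(J^{-1})_{ij}\|/\delta_j$.

This is the largest linearized displacement caused by a unit impulse. On a uniform mesh, $\delta\mathcal A\le1/\sigma_{\min}(J)\le H\mathcal A$.

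**Definition 2.** A *$\mu$-smoothing* of $\mathfrak D$ is a function convex in $v$ whose velocity gradient $q(x,v)$ is continuous and satisfies
$$\mathfrak D(x,v')\ge\mathfrak D(x,v)+q(x,v)\cdot(v'-v)-\mu\quad\text{whenever }|v'-v|\le1.\tag{3}$$
This is required only for $x$ in a fixed bounded neighborhood of the configurations considered.

Every such convex function with uniform error $\epsilon$ is a $2\epsilon$-smoothing. This covers $\mathfrak D_\mu$ and the Moreau–Yosida envelope. Every smoothing admitted by PWZ with tolerance $\epsilon_{\rm fri}$ is an $O(\epsilon_{\rm fri})$-smoothing.

**Definition 3.** A configuration is *rank-regular* if it has a neighborhood with the following property. After deleting the terms whose loads vanish identically there, the remaining $C_m$ are $C^2$, and every stack $C_S=(C_m)_{m\in S}$ has constant rank.

### 3.1 Statement of Main Result

> **Theorem 1 (informal).** The worst-case gain is $\delta\rho^N/(\rho-1)$, up to a constant factor. Changing the smoothing can at best change the constant multiplying $\delta^3/\mu$ in the equation for $\rho$.

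> **Theorem 2 (informal).** On rank-regular configurations the gain is bounded independently of $\mu$. For circular cones, any first-order rank drop makes the friction step non-Lipschitz.

> **Theorem 3 (informal).** A bead between two pins has a strict local minimizer at which $\mu_0=0$ is forced.

### 3.2 Proof Architecture and Paper Outline

Let $A_i=\nabla_\theta^2E_i$. Let $K_i$ and $\Gamma_i$ be the derivatives of $\nabla_v\mathfrak D_\mu$ in $v$ and in $x$. The response to a unit impulse at step $j$ solves
$$\nu_i-\nu_{i-1}=-\delta_i(A_i\xi_i+K_i\nu_i+\Gamma_i\xi_{i-1}),\qquad \xi_i=\xi_{i-1}+\delta_i\nu_i\quad(i\ge j),\tag{4}$$
with $\xi_{j-1}=0$ and $|\nu_{j-1}|=1$. Both $K_i$ and $\Gamma_i$ can have size $1/\mu$, so they must be estimated together. Section 4 does this in general, and Section 5 does it under constant rank. Section 6 treats the nonsmooth limit. Proofs are in the appendices.

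## 4 Offset Inequality: The Worst-Case Gain

At a state $(x,v)$, put $B_m\xi=DC_m(x)[\xi]\mathbf v$ and $\sigma_m=\sqrt{|C_m\mathbf v|^2+\mu^2}$.

**Lemma 4 (offset inequality).** Let $\mathbf W$ be a linear map from configuration increments to full velocities, with $\|\mathbf W\|\le L$ and with $v$-block $W$. Then
$$(\nu-W\xi)\cdot(K\nu+\Gamma\xi)\ge-\sum_m\frac{\alpha_m|(B_m+C_m\mathbf W)\xi|^2}{4\sigma_m}-L|\xi|(|\xi|+|\nu|).$$

For a uniform mesh and $\Lambda>0$, let $\rho>1$ solve $(\rho-1)^3=\Lambda\delta^3\rho$, and set
$$G(\Lambda)=\frac{\delta\rho^N}{\rho-1}.$$
With $\rho=e^t$, the equation reads $2e^{t/6}\sinh(t/2)=\delta\Lambda^{1/3}$. Hence $t\le\delta\Lambda^{1/3}\le\rho-1$, and
$$G(\Lambda)\le\Lambda^{-1/3}e^{H\Lambda^{1/3}},\tag{5}$$
with equality in the limit $N\to\infty$. For fixed $N$ and $\Lambda\to\infty$, we have $G\sim\delta(\Lambda\delta^3)^{(N-1)/2}$.

The extremal system is the *caster*, with $\theta=(s,z,w,y)$ and
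$$\mathfrak D=|z\dot y-(y-w)\dot s|,\qquad E=-uw,\qquad u\in[-1,1].$$
Here $s$ is the distance traveled, $z$ is the offset of the wheel ahead of its pivot, and $y-w$ is the small angle between the wheel and the direction of travel. It starts from $\theta_0=(0,\zeta,0,0)$ and $v_0=(1,0,0,0)$. The *straight caster* omits $w$ and the control.

**Theorem 1.** Let the mesh be uniform, with $\delta\le1$.

(a) Suppose Assumption 1 holds, $\sum_m\alpha_m|B_m\xi|^2\le\beta^2|\xi|^2$ at every step, and $4\mu\le\beta^2$. Then $\mathcal A\le L\,G(\beta^2/4\mu)$.

(b) For $\mu\le1/4$ there is $\zeta\in(0,1]$ for which the trajectory of the straight caster has $\beta=1$ and $\mathcal A\ge c\,G(1/4\mu)$.

(c) There is $c>0$, depending only on $H$, with the following property. For every $\mu\le c$ and every $\mu$-smoothing of the caster with $q\in C^1$, some $\zeta\in(0,1]$ and some admissible controls give a feasible trajectory with $\mathcal A\ge c\,G(c/\mu)$.

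If $q$ is merely continuous, the proof of (c) gives the same bound for difference quotients. The exponent $1/3$ reflects a loss of determinism in the continuous-time limit, where the number 3 appears as a threshold.

**Proposition 5.** For $k>3$, the straight caster $\ddot\theta\in-\partial_v\mathfrak D(\theta,\dot\theta)$ has a continuum of local solutions starting from $(s,z,y)=0$ with velocity $(k,1,0)$.

## 5 Kernel Transport: Bounded Gain under Constant Rank

A constant rank lets us choose $\mathbf W$ so that the numerator in Lemma 4 vanishes together with the slip speed.

**Lemma 6.** On a closed ball inside a neighborhood as in Definition 3, and for bounded $\mathbf v$, there is a map $\mathbf W(x,\mathbf v)$ that is bounded and Lipschitz uniformly in $\mu$ and satisfies $\|B_m+C_m\mathbf W\|\le L\sigma_m$ for every retained term.

Define the exact friction step by $\mathcal S(x,y)=\arg\min_v\frac12|v-y|^2+\delta\mathfrak D(x,v)$.

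**Theorem 2.**

(a) If Assumption 1 holds and every point of $\mathcal K$ is rank-regular, then on any mesh
$$\mathcal A\le L\exp\Big(L\sum_{i\ge2}|\mathbf v_i-\mathbf v_{i-1}|\Big).$$
So $\mathcal A$ is bounded in $\mu$ on each fixed mesh. If $\varpi$ is absent and $\nabla_\theta E_i$ and $r_i$ are bounded, the bound is also uniform over meshes.

(b) Let $\varpi$ be absent, and let $S=\{m:\alpha_m(x_0)>0,\ C_m(x_0)v_0=0\}$. Suppose $\operatorname{rank}C_m(x_0)\ge2$ for all $m\in S$, and
$$DC_S(x_0)[\xi]v_0\notin\operatorname{range}C_S(x_0)\quad\text{for some }\xi .$$
Then for every $L'$ there is $y$, in a fixed compact set, such that $\mathcal S(x_0,y)=v_0$ and
$$\liminf_{t\downarrow0}|\mathcal S(x_0+t\xi,y)-v_0|/t\ge L'.$$
Consequently, no family of $\mu$-smoothings has uniformly Lipschitz friction steps there as $\mu\to0$.

### 5.1 Articulated-Body Specialization

In PWZ, a movable body has coordinates $(R,t)\in\mathbb R^{12}$ and vertices $X^m=Rx^m+t$. We also allow fixed hulls. The plane $(n,b)$ of a hull pair minimizes
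$$V_s(1-|n|^2)+\sum_mV_s\big(\pm(n\cdot X^m+b)-\epsilon_{\rm pad}\big).$$
The barrier $V_s(a)$ equals $(a-\epsilon_{\rm FJ})^4/a^5$ on $(0,\epsilon_{\rm FJ}]$ and vanishes beyond it. The pair is *active* if the minimum is positive, and $V_R$ denotes the sum of these minima. The load $\alpha_m$ is a fixed multiple of $-|n|V_s'$ at the vertex. With $\bar n=n/|n|$, $P=I-\bar n\bar n^T$ and plane velocities $(\Omega,\varsigma)$,
$$C_m\mathbf v=P\dot X^m-\Omega\,\bar n\times X^m-\varsigma .$$

We use two lemmas from the appendices of PWZ. By their *active-contact plane regularity* lemma, an active plane is a unique, nondegenerate minimizer with $|n|>\sqrt{1-\epsilon_{\rm FJ}}$. By their *per-vertex activation* lemma, a vertex at depth $d$ in the contact layer has $\alpha_m\le Ld^3$, $|D\alpha_m|\le Ld$ and $\|DC_m\|\le L(1+1/d)$. So the model has the form (1) wherever their clamps are inactive, and Theorem 1(a) applies even across contact activation.

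**Lemma 7.** A configuration is rank-regular if:

(i) each hull pair is either active there or inactive throughout a neighborhood;

(ii) each movable body belongs to at most one active pair;

(iii) distinct vertices of a fixed hull are more than $\epsilon_{\rm FJ}/\sqrt{1-\epsilon_{\rm FJ}}$ apart.

The number of touching vertices is unrestricted. Condition (ii) covers a robot with convex links walking on one convex ground hull without self-contact.

**Corollary 8.** Fix a mesh and assume the hypotheses of Theorem 2(a). If $\nabla O$ is bounded and $|\nabla_\theta O+J^Tp|\le1$, then $|p_i|$ and $p_i\cdot K_ip_i$ are bounded independently of $\mu$.

These are the two bounds required by the per-vertex normal-compatibility lemma of PWZ, which approximates smooth graph normals by Clarke normals. Their transfer can therefore be applied to $p/L$ and scaled back, giving $\mu_0=1$ without changing the smoothing.

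## 6 An Abnormal Minimizer

Condition (ii) cannot be dropped. Fix two one-vertex hulls, the *pins*, at $\pm a e_3$. A unit-mass body, the *bead*, carries one vertex $X$ at its center of mass. Choose $a$ so that both pairs are active near $X=0$. The matrix $R$ decouples, and Appendix C shows that (1) reduces to
$$\mathfrak D(X,v)=\alpha_+(X)|P_+(X)v|+\alpha_-(X)|P_-(X)v|,\tag{6}$$
where $P_\pm$ projects orthogonally to $X\mp ae_3$.

Take three steps of a small fixed length $\delta$, with $X_0=0$, $v_0=e_3$ and nominal positions $\bar X_i=i\delta e_3$. At step $i$ apply the constant force
$$f_i=\nabla V_R(\bar X_i)+(\alpha_++\alpha_-)(\bar X_{i-1})\,e^{(i)},\qquad (e^{(1)},e^{(2)},e^{(3)})=(e_2,e_1,e_2).$$
These forces hold the bead exactly at the threshold of sliding sideways. A control $u\in[-1,1]$ adds the force $u^2e_2$ at step 1. The objective is $O=u+e_2\cdot v_3$. Such step-dependent forces fit the general control work of a CRDS if a free particle is added as a clock.

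**Theorem 3.** The nominal trajectory with $u=0$ is a strict local minimizer under exact friction, and every exact Fritz–John certificate there has $\mu_0=0$. For any family of $\mu$-smoothings, local minimizers of the smoothed problems converge to it as $\mu\to0$. Their unit-objective physics multipliers, whenever they exist, tend to infinity in norm.

## 7 Conclusion and Future Work

The worst-case cost of removing friction smoothing is a stretched exponential in $1/\mu$, and pseudo-Huber smoothing already achieves the best possible rates. For that smoothing, the cost arises only where the contact Jacobians fail to be rank-regular. All results hold at a fixed barrier width. Three questions remain open.

(a) The caster is a CRDS but not a separating-plane system. We do not know whether the separating-plane model attains the exponent $1/3$.

(b) Theorem 2 does not decide rank drops that occur only at higher order, and Lemma 7 excludes pairs exactly on the edge of their contact layer.

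(c) With massless plane velocities, a mesh-uniform bound from Theorem 2(a) needs control of their total variation.

## References

- Bonnans JF and Shapiro A (2000) *Perturbation Analysis of Optimization Problems*. Springer.
- Champneys AR and Várkonyi PL (2016) The Painlevé paradox in contact mechanics. arXiv:1601.03545.
- Chatzilygeroudis K (2026) Analytical differentiation of rigid-body dynamics: a tutorial with Articulus. arXiv:2612.38728.
- Janin R (1984) Directional derivative of the marginal function in nonlinear programming. *Math. Programming Study* 21.
- Kato T (1966) *Perturbation Theory for Linear Operators*. Springer.
- Li M et al. (2020) Incremental potential contact. *ACM Trans. Graphics* 39(4).
- Pan Z, Wang F and Zhu Y (2024) Global convergence of an SQP method for contact-implicit trajectory optimization. arXiv:2406.01763.
- Ralph D and Dempe S (1995) Directional derivatives of the solution of a parametric nonlinear program. *Math. Programming* 70.
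- Robinson SM (1982) Generalized equations and their solutions, Part II. *Math. Programming Study* 19.
- Stewart DE and Anitescu M (2010) Optimal control of systems with discontinuous differential equations. *Numer. Math.* 114.
- Suh HJ, Simchowitz M, Zhang K and Tedrake R (2022) Do differentiable simulators give better policy gradients? *ICML*.
- Szalai R and Jeffrey MR (2014) Nondeterministic dynamics of a mechanical system. *Phys. Rev. E* 90, 022914.
- Ye X, Gao X, Wu K, Pan Z and Komura T (2026) SDRS: shape-differentiable robot simulator. *IEEE Trans. Robotics* 42.

## Appendix A. Proofs for the Worst-Case Gain

**Proof of Lemma 4.** At the minimizing $\varpi$,
$$(\nabla_v\mathfrak D_\mu,0)=\sum_m\alpha_mC_m^T\nabla\psi_\mu(C_m\mathbf v)+(0,2\epsilon_d\varpi).$$
Since $|\nabla\psi_\mu|\le1$, this bounds $\varpi$. Differentiate in the direction $(\xi,\nu)$, and let $\boldsymbol\nu=(\nu,\nu_\varpi)$ be the induced variation of $\mathbf v$:
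$$(K\nu+\Gamma\xi,0)=\sum_m\alpha_mC_m^T\Psi_m(C_m\boldsymbol\nu+B_m\xi)+F\xi+(0,2\epsilon_d\nu_\varpi).$$
Here $\Psi_m=\nabla^2\psi_\mu(C_m\mathbf v)$ satisfies $0\preceq\Psi_m\preceq I/\sigma_m$. The matrix $F$ collects the derivatives of $\alpha_mC_m^T$, so $\|F\|\le L$.

Pair this identity with $\mathbf t=\boldsymbol\nu-\mathbf W\xi$. In the sum, use $a^T\Psi_m(a+b)\ge-|b|^2/(4\sigma_m)$ with $a=C_m\mathbf t$ and $b=(B_m+C_m\mathbf W)\xi$. The remaining $\varpi$-terms are at least $2\epsilon_d|\mathbf t_\varpi|^2-L|\mathbf t_\varpi||\xi|\ge-L|\xi|^2$. The remaining $v$-term is at least $-L|\xi|(|\xi|+|\nu|)$. ∎

**Proof of Theorem 1(a).** Put $\Lambda=\beta^2/4\mu\ge1$ and $\omega=(\rho-1)/(\delta\rho)$. Then
$$\omega^3=\Lambda(1-\delta\omega)^2,\qquad \delta\Lambda/\omega^2=\rho(\rho-1),\qquad G=\rho^{N-1}/\omega .$$
The first identity gives $\omega\ge1/2$.

Let $a_i=|\xi_i|$ and $b_i=|\nu_i|$. Pair (4) with $\nu_i$ and use Lemma 4 with $\mathbf W=0$ and $\sigma_m\ge\mu$:
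$$b_i(b_i-b_{i-1})\le\delta\Lambda a_{i-1}^2+L\delta a_{i-1}(a_{i-1}+b_i)+\delta^2L_Eb_i^2 .$$
Set $V_i=\max(b_i,\omega a_i)$. At the first step $V_j\le2$. For a later step, normalize $V_{i-1}=1$. If $b_i\ge\rho$, division by $b_i$ gives $(1-\delta^2L_E)b_i\le\rho+L\delta$. So in all cases $b_i\le e^{L\delta}\rho$, and
$$\omega a_i\le1+\delta\omega b_i\le e^{L\delta}(1+\delta\omega\rho)=e^{L\delta}\rho .$$
Thus $V_i\le e^{L\delta}\rho V_{i-1}$, and $a_i\le2e^{LH}G$. ∎

**Proof of Theorem 1(b).** Take $\Lambda=1/4\mu$ and $\zeta=\sqrt{\mu\omega}=1/(2\rho\omega)\le1$. The trajectory $(s,z,y)_i=(i\delta,\zeta,0)$ has zero slip and is feasible. Along it $B\xi=-\xi_y$, so $\beta=1$. The $y$-component of (4) decouples:
$$(1+\delta\omega)\nu_i=\nu_{i-1}+2\delta\rho\omega^2\xi_{i-1},\qquad\xi_i=\xi_{i-1}+\delta\nu_i .$$
One solution is $(\xi_i,\nu_i)=\rho^i(1/\omega,1)$. The transfer matrix has determinant $1/(1+\delta\omega)$, so its other eigenvalue is $\rho'=1/(2\rho-1)<1$. Starting from $(\xi_0,\nu_0)=(0,1)$,
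$$\xi_N=\frac{\delta\rho(\rho^N-\rho'^N)}{(\rho-1)(2\rho+1)}\ge\frac{1-\rho^{-N}}3\,G .$$
Finally $\rho^{-N}=(1-\delta\omega)^N\le e^{-H/2}$. ∎

**Proof of Theorem 1(c).** Let $\mu$ be small and put $\ell=40\mu$. Call the mesh *fine* if $\delta\le100\mu^{1/3}$, and then set $\zeta=100\mu^{1/3}$. Otherwise call it *coarse* and set $\zeta=4\sqrt{\ell/\delta}$. In both cases $\sqrt\mu\le\zeta\le100\mu^{1/3}$. Write $d_i=y_i-w_i$, and use controls $u_i=(h_i-h_{i-1})/\delta^2$ with $h_0=0$.

*Step 1: every smoothing nearly sticks.* Suppose that
$$|d_k|\le500\ell,\qquad|d_k-d_{k-1}|\le\delta\zeta^2/8\qquad(1\le k<i).\tag{7}$$
We claim that
$$d_i=(1+\delta/\zeta)d_{i-1}-h_i+(\delta/\zeta)\epsilon_i,\qquad|\epsilon_i|\le5\mu=\ell/8.\tag{8}$$

Testing (3) along the coordinate axes gives $|q^z|,|q^w|\le\mu$ and $|q^s|\le|d_{k-1}|+\mu$ at each step $k\le i$. Hence
$$\dot s_k=1+O(\mu),\qquad\dot z_k=O(\mu),\qquad\dot w_k=h_k/\delta+O(\mu).$$
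So $\gamma_k=\dot s_k/z_{k-1}$ satisfies $\zeta\gamma_k=1+O(\sqrt\mu)$ and $\gamma_k-\gamma_{k-1}=O(\delta\mu/\zeta^2)$.

Let $v_k^*=\gamma_kd_{k-1}$ be the sticking velocity, with $v_0^*=0$. By (7) and $\mu^2=o(\zeta^3)$, we have $|v_k^*-v_{k-1}^*|\le\delta\zeta/4$. We show by induction that $|\dot y_k-v_k^*|\le\eta:=4\mu/\zeta$. If $\dot y_k>v_k^*+\eta$, then lowering $\dot y$ by $\eta$ in (3) gives $q^y\ge z_{k-1}-\mu/\eta\ge\zeta/4$. Therefore
$$\dot y_k=\dot y_{k-1}-\delta q^y\le v_{k-1}^*+\eta-\delta\zeta/4\le v_k^*+\eta,$$
a contradiction. The other sign is symmetric. Substituting into $d_i-d_{i-1}=\delta(\dot y_i-\dot w_i)$ proves (8).

We now let the first controls depend on a parameter $\tau$ and use the standard covering argument of interval dynamics. A *window* at step $i$ is a compact parameter interval that $d_i$ maps onto $[-\ell,\ell]$. Any interval whose image contains $[-\ell,\ell]$ contains a window. Somewhere on a window $I$, we have $|\partial_\tau d_i|\ge2\ell/|I|$. On the other hand,
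$$|\partial_\tau d_i|\le\sqrt2\,\mathcal A\sum_k\delta|\partial_\tau u_k|.\tag{9}$$
It therefore suffices to produce short windows.

*Step 2: fine meshes.* Group the steps into cycles of length $n=\lceil4\zeta/\delta\rceil$. Then $n\delta\in[4\zeta,5\zeta]$, and $R=(1+\delta/\zeta)^n$ lies in $[16,e^5]$. Indexing within a cycle, take
$$h_k=h\,c_n\big[\chi(k/n)-\chi((k-1)/n)\big],\qquad\chi(t)=3t^2-2t^3,\qquad|h|\le\ell .$$
Choose $c_n\in[1,R]$ so that $\sum_k(1+\delta/\zeta)^{-k}h_k=h$. Since $\chi'(0)=\chi'(1)=0$, the controls are $O(\ell/\zeta^2)$, also across cycle boundaries. They are therefore admissible.

Suppose a cycle starts with $|d_0|\le\ell$. By induction, (8) gives $|d_k|\le R(2\ell+\ell/8)\le500\ell$ and $|d_k-d_{k-1}|\le1000\ell\delta/\zeta\le\delta\zeta^2/8$. So (7) persists, and
$$|d_n-R(d_0-h)|\le R\ell/8.\tag{10}$$

In the first cycle take $h=\tau\in[-\ell,\ell]$. By (10) this yields a window. Any window contains two disjoint subintervals that are mapped onto $[h-\ell/4,h+\ell/4]$ for $h=\pm\ell/2$. Keep the shorter one and use its $h$ in the next cycle. By (10) it contains a new window, of at most half the previous length.

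There are at least $H/(5\zeta)-1$ complete cycles, and any remaining steps use $h_k=0$. The sum in (9) is $O(1/\zeta)$. Hence $\mathcal A\ge c\,\zeta\,2^{H/(5\zeta)}$, and (5) gives the claim.

*Step 3: coarse meshes.* Now put $R=\delta/\zeta=\sqrt{\delta^3/(640\mu)}>39$. Since $\delta\zeta^2/8=2\ell$, condition (7) holds on nested windows. If $|h_i|\le R\ell/2$ for all $i$, then $|u_i|\le\zeta/16$.

Compare two values of $h_i$ after the same history. Monotonicity of $q$ in $v$ gives $|\Delta q|^2\le\Delta u\,\Delta q^w\le2\mu|\Delta u|$. With $\Delta h=\delta^2\Delta u$, it follows that
$$|\Delta d_i|\ge|\Delta h|-\sqrt{2\mu|\Delta h|}-2\mu>2\ell\quad\text{if }|\Delta h|\ge3\ell.\tag{11}$$

Take $h_1=\tau\in[-R\ell/2,R\ell/2]$. By (8) and (11) there is a window at step 1 of length at most $3\ell$. Given a window at step $i-1$, (8) shows that each $h_i\in3\ell\mathbb Z$ with $|h_i|\le R\ell/2$ produces a window inside it. There are at least $R/6$ such values, and their windows are disjoint by (11). Keep the shortest.

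The sum in (9) is at most $2/\delta$, so $\mathcal A\ge c\,\delta(R/6)^{N-1}$. For $\Lambda=c'/\mu$ with $c'$ small, the cubic gives
$$100c'^{1/3}\le\rho-1\le1+\sqrt{2\Lambda\delta^3}\le R/6-1.$$
Hence $G(c'/\mu)\le L\delta(R/6)^{N-1}$. ∎

**Proof of Proposition 5.** Set $z=t$, $y=t\tan\varphi$ and $(\dot s,\dot y)=k(\cos\varphi,\sin\varphi)$. The slip then vanishes, and these formulas are consistent exactly when
$$t\dot\varphi=\sin\varphi\cos\varphi\,(k\cos\varphi-1).$$
In logarithmic time, $\varphi=0$ is a repeller with exponent $k-1$. So there is a one-parameter family of solutions with $\varphi=O(t^{k-1})$ as $t\downarrow0$. Their acceleration is $(k\dot\varphi\cos\varphi/t)(-y,0,z)$. The coefficient is $O(t^{k-3})$, so it lies in $[-1,1]$ for small $t$, as the friction law requires. ∎

## Appendix B. Proofs for Kernel Transport

**Proof of Lemma 6.** Let $k$ be the number of retained terms. By constant rank, the orthogonal projector $\Pi_S(x)$ onto $\ker C_S(x)$ is $C^2$, and
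$$|(I-\Pi_S)\mathbf v|\le L\max_{m\in S}|C_m\mathbf v|.\tag{12}$$
For an ordering $\pi$ of the terms, let $\Pi_j$ be the projector for the first $j$ terms, with $\Pi_0=I$ and $\Pi_{k+1}=0$. Put $Q_j=\Pi_{j-1}-\Pi_j$ and
$$\mathbf W_\pi\xi=\sum_{j=1}^{k+1}DQ_j[\xi]\,Q_j\mathbf v .$$
If $m$ has position $l$, then $C_mQ_j\equiv0$ for $j>l$. Therefore
$$(B_m+C_m\mathbf W_\pi)\xi=\sum_{j\le l}D(C_mQ_j)[\xi]\,Q_j\mathbf v .\tag{13}$$
For $j\le l$ we also have $|Q_j\mathbf v|\le|(I-\Pi_l)\mathbf v|$.

Take any positive numbers $\sigma_m\ge|C_m\mathbf v|$. Order the terms by increasing $t_m\sigma_m$, where the $t_m$ are independent and uniform on $[1,2]$. Define $\mathbf W(x,\mathbf v,\sigma)=\mathbb E\,\mathbf W_\pi$. Every predecessor $m'$ of $m$ has $\sigma_{m'}\le2\sigma_m$. So (12) and (13) give $\|B_m+C_m\mathbf W\|\le L\sigma_m$.

For fixed $\sigma$, the map $\mathbf W$ is bounded and Lipschitz in $(x,\mathbf v)$. Now raise one $\sigma_m$ by $\eta\le\sigma_m$. Conditioning on the other variables $t_{m'}$ shows that the ordering changes with probability at most $2k\eta/\sigma_m$. If it changes, let $l$ be the new position of $m$. Both orderings have the same $\Pi_l$ and the same $Q_j$ for $j>l$. By (12), $\mathbf W_\pi$ changes by at most $L\sigma_m$. Thus $\mathbf W$ changes by at most $L\eta$. Larger increments follow by subdivision.

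Two admissible triples can now be compared by raising both vectors $\sigma$ to their componentwise maximum. Finally, $\sigma_m=\sqrt{|C_m\mathbf v|^2+\mu^2}$ is Lipschitz in $(x,\mathbf v)$ uniformly in $\mu$. ∎

**Proof of Theorem 2(a).** Cover $\mathcal K$ by the interiors of finitely many balls from Lemma 6. The trajectory has length at most $L_vH$. Using a Lebesgue number of the cover, split the steps into at most $L$ runs, each contained in one ball. Let $W_i$ be the $v$-block of $\mathbf W(\theta_{i-1},\mathbf v_i)$ for that ball, and put $\eta_i=\|W_i-W_{i-1}\|$. Then
$$\sum_i\eta_i\le L+L\sum_i|\mathbf v_i-\mathbf v_{i-1}|.$$

Set $t_i=\nu_i-W_i\xi_{i-1}$. For $i>j$,
$$t_i-t_{i-1}=\nu_i-\nu_{i-1}-(W_i-W_{i-1})\xi_{i-1}-\delta_{i-1}W_{i-1}\nu_{i-1}.$$
Let $V_i=\max_{j\le k\le i}\max(|t_k|,|\xi_k|)$, so that $V_j\le2$. Normalize $V_{i-1}=1$, which gives $|\nu_{i-1}|\le L$. By Lemma 6, the sum in Lemma 4 is at most $L|\xi|^2$. Pairing the last identity with $t_i$ and using (4) gives, when $|t_i|\ge1$,
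$$(1-\delta_i^2L_E)|t_i|\le1+\eta_i+L(\delta_i+\delta_{i-1}).$$
Also $|\xi_i|\le1+\delta_i(|t_i|+L)$. Hence $V_i\le V_{i-1}\exp(\eta_i+L\delta_i+L\delta_{i-1})$, and multiplying these estimates proves the bound. When $\varpi$ is absent, (2) gives $|v_i-v_{i-1}|\le L\delta_i$. ∎

**Proof of Theorem 2(b).** All matrices are evaluated at $x_0$. Put $b_m=DC_m[\xi]v_0$. Choose a minimal $T\subseteq S$ with $b_T\notin\operatorname{range}C_T$, and choose $s=(s_m)_{m\in T}$ with $C_T^Ts=0$ and $s\cdot b_T=1$.

By minimality, for each $m\in T$ there is $\nu^m$ such that $C_T\nu^m+b_T$ is supported in block $m$. Call that block $\gamma_m$. Then $s_m\cdot\gamma_m=1$.

Fix $m_0\in T$. Since $C_{m_0}$ has rank at least two, there is $w'$ with $C_{m_0}w'\notin\mathbb R\gamma_{m_0}$. Put $\tau_m=s_m\cdot C_mw'$, so that $\sum_T\tau_m=0$, and let $w=w'-\sum_T\tau_m\nu^m$. For $m\in T$ we get $C_mw=C_mw'-\tau_m\gamma_m$. Consequently $s_m\cdot C_mw=0$ for all $m\in T$, and $C_{m_0}w\ne0$.

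For large $R$ and $m\in S$, define $g_m=C_m(Rw+\nu^{m_0})+b_m$. Let $\lambda_m=g_m/|g_m|$, with $\lambda_m=0$ if $g_m=0$. Then
$$s_m\cdot\lambda_m=0\quad(m\in T\setminus\{m_0\}),\qquad s_{m_0}\cdot\lambda_{m_0}=1/|g_{m_0}| .$$
For loaded terms outside $S$, let $\lambda_m=C_mv_0/|C_mv_0|$. With $y=v_0+\delta\sum_m\alpha_mC_m^T\lambda_m$, we have $\mathcal S(x_0,y)=v_0$.

Suppose the difference quotients $(\mathcal S(x_0+t\xi,y)-v_0)/t$ converge along a sequence to some $\nu$ with $|\nu|\le L'$. Pass to a limit $\lambda'$ of the corresponding subgradients. For $m\in S$, the vector $\lambda'_m$ is a subgradient of the norm at $g'_m=C_m\nu+b_m$. Force balance gives $\sum_S\alpha_mC_m^T(\lambda'_m-\lambda_m)=0$. Since $g'-g\in\operatorname{range}C_S$,
$$0=\sum_S\alpha_m\big[(|g'_m|-\lambda_m\cdot g'_m)+(|g_m|-\lambda'_m\cdot g_m)\big].$$
Each parenthesis is nonnegative, so $g'_m=|g'_m|\lambda_m$. Hence $1=s\cdot g'_T=|g'_{m_0}|/|g_{m_0}|$. The numerator is bounded in terms of $L'$, while the denominator tends to infinity with $R$. This is a contradiction.

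For the last assertion, (3) shows that a smoothed step minimizes the exact step objective on the unit ball around itself, up to an error $\delta\mu$. By strong convexity it converges to $\mathcal S$ as $\mu\to0$. A uniform Lipschitz bound would pass to the limit. ∎

**Proof of Lemma 7.** Since $V_s$ is $C^3$ and active planes are nondegenerate, these planes are $C^2$ functions of the configuration. By (i), all other pairs may be deleted. By (ii), different active pairs involve disjoint velocity coordinates. So it suffices to consider one pair and a nonempty set $S$ of its vertices.

The normal components of $C_S\mathbf v=0$ impose the single condition $\bar n\cdot\varsigma=0$. For a movable body, change velocity coordinates to
$$A=\dot R-\Omega[\bar n]_\times R,\qquad a=\dot t-\Omega\,\bar n\times t-\varsigma .$$
Its vertices then impose $P(Ax^m+a)=0$. These conditions have rank $2\dim\operatorname{span}\{(x^m,1)\}$, which does not depend on the configuration.

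Vertices of a fixed hull impose $\Omega\,\bar n\times X^m+\varsigma=0$. One vertex gives two further conditions. Several vertices with distinct projections along $\bar n$ give three. Retained vertices have barrier arguments in $(0,\epsilon_{\rm FJ}]$, so their heights along $\bar n$ differ by less than $\epsilon_{\rm FJ}/|n|$. By (iii) their projections are distinct, and they remain so nearby. ∎

**Proof of Corollary 8.** Theorem 2(a) bounds $J^{-1}$, and hence $p$. Block $i$ of $J^Tp$ equals
$$K_ip_i/\delta_i+(\Gamma_{i+1}^T-K_{i+1}/\delta_{i+1})p_{i+1}$$
plus bounded terms, where the second summand is absent for $i=N$. Suppose $K_{i+1}p_{i+1}$ is bounded. Apply Lemmas 4 and 6 with $\nu=W\xi+p_{i+1}$. This gives $p_{i+1}\cdot\Gamma_{i+1}\xi\ge-L$ for every unit vector $\xi$. So $\Gamma_{i+1}^Tp_{i+1}$ is bounded, and therefore so is $K_ip_i$. Backward induction finishes the proof. ∎

## Appendix C. Proofs for the Abnormal Minimizer

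**Proof of Theorem 3.**

*Step 1: the reduced damping.* Consider one pin $A$. Stationarity in the plane offset makes the two vertex loads equal, and stationarity in $n$ gives $n\parallel X-A$. So both vertices see the same plane velocity $b=\Omega\,\bar n\times X+\varsigma$. The pair contributes
$$\alpha|Pv-b|+\alpha|b|+\epsilon_d|\varpi|^2 .$$
By the triangle inequality the minimum is $\alpha|Pv|$, attained at $\varpi=0$. This proves (6).

The exact step equation is therefore
$$v_i-v_{i-1}+\delta\nabla V_R(X_i)+\delta\sum_\pm\alpha_\pm(X_{i-1})\lambda_\pm=\delta f_i+\delta u^2e_2\mathbf 1_{i=1}.$$
Here $|\lambda_\pm|\le1$, $\lambda_\pm\perp\bar n_\pm$, and the slips $g_\pm=P_\pm v_i$ satisfy $g_\pm=|g_\pm|\lambda_\pm$. The nominal trajectory solves this equation with $\lambda_\pm=e^{(i)}$.

For small $\delta$, each step objective is strongly convex on $\{|v-e_3|\le1/2\}$, and velocities change by $O(\delta)$ per step. So the trajectory in this ball is unique and continuous in $u$. By axial symmetry, $D_i=I+\delta^2\nabla^2V_R(\bar X_i)$ is diagonal, and it is positive definite. Write $\Delta_i=v_i-e_3$ and $P=I-e_3e_3^T$, and let $u\to0$ with $u\ne0$.

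*Step 2: the first step.* Here $g_\pm=P\Delta_1$, and
$$D_1\Delta_1+o(|\Delta_1|)=\delta\sum_\pm\alpha_\pm(e_2-\lambda_\pm)+\delta u^2e_2 .$$
The $e_2$-component gives $|\Delta_1|\ge cu^2$ and $\lambda_\pm\to e_2$. The $e_3$-component gives $e_3\cdot\Delta_1=o(|\Delta_1|)$. Hence $\Delta_1=|\Delta_1|(e_2+o(1))$.

*Step 3: amplification.* Let $i\in\{2,3\}$. Write $e=e^{(i)}$, $e'=e^{(i-1)}$, $\Delta=\Delta_i$ and $\chi=PX_{i-1}$, and put
$$\varrho=|X_{i-1}-\bar X_{i-1}|+|\Delta_{i-1}|.$$
We claim that if $|e'\cdot\chi|\ge c\varrho>0$, then
$$|\Delta|\ge c\varrho^{2/3},\qquad\Delta=|\Delta|(e+o(1)).\tag{14}$$

Subtracting the nominal equation gives
$$\delta\sum_\pm\alpha_\pm(\bar X_{i-1})(e-\lambda_\pm)=D_i\Delta+o(|\Delta|)+O(\varrho).\tag{15}$$
Its $e$-component shows that $|\lambda_\pm-e|^2\le2(1-e\cdot\lambda_\pm)=O(|\Delta|+\varrho)$. Let $a_\pm$ be the distances from $\bar X_{i-1}$ to the pins. Expanding the projectors,
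$$g_\pm=P\Delta\pm\chi/a_\pm+O\big(\varrho(|\Delta|+\varrho)\big).\tag{16}$$
Since $g_\pm=|g_\pm|\lambda_\pm$, we obtain $e'\cdot g_\pm=O((|\Delta|+\varrho)^{3/2})$. Subtracting the two versions of (16) gives $\varrho\le L(|\Delta|+\varrho)^{3/2}$. Thus $|\Delta|\ge c\varrho^{2/3}$, and in particular $\varrho=o(|\Delta|)$.

Now (16) gives $e'\cdot\Delta=o(|\Delta|)$. Because $e\cdot g_\pm\ge0$, it also gives $e\cdot\Delta\ge-o(|\Delta|)$. Finally $e_3\cdot\lambda_\pm=O(\varrho)$, so (15) gives $e_3\cdot\Delta=o(|\Delta|)$. This proves (14).

Since $X_1-\bar X_1=\delta\Delta_1$, the claim applies at $i=2$ and yields $|\Delta_2|\ge c|u|^{4/3}$ and $\Delta_1=o(|\Delta_2|)$. Since $X_2-\bar X_2=\delta(\Delta_1+\Delta_2)$, it applies again at $i=3$. Therefore
$$O\ge c|u|^{8/9}-|u|>0$$
for small $u\ne0$, and the nominal trajectory is a strict local minimizer.

*Step 4: multipliers.* Friction does not depend on $u$. At an interior control, stationarity in $u$ therefore reads
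$$\mu_0-2u\,e_2\cdot p_1=0,$$
whichever derivative or normal cone is used for friction. At $u=0$ this forces $\mu_0=0$.

By (3), each step of a $\mu$-smoothing minimizes the exact step objective on $\{|v-e_3|\le1/2\}$ up to an error $\delta\mu$. So the smoothed trajectories converge to the exact ones uniformly in $u$. Minimizers $u_\mu$ over a small fixed interval then tend to zero, and they are local minimizers of the smoothed problems. With $\mu_0=1$, the control equation gives $|p_1|\ge1/(2|u_\mu|)\to\infty$. ∎
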